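# How Coarse Can the Coarse Problem Be? Sharp Bounds for Estimating Regularization Parameters from Galerkin Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** An integral equation with a square integrable kernel and Gaussian white noise of known level $\zeta$ is solved by Tikhonov regularization, with the parameter estimated from only $n$ Galerkin coefficients of the data. We determine how much predictive risk is lost. For general kernels and test spaces we prove an oracle inequality for unbiased predictive risk estimation on the coarse system. It requires the test space to approximate the influence operator, rather than the kernel or the data. Suppose further that the singular values are of order $k^{-\beta}$ and that the best parameter has risk at most $d\zeta^2$. In units of $\zeta^2$, the minimax excess risk is of order $\sqrt d+d\min\{1,(d/n)^{2\beta}\}$ for the best fixed test space, and $\sqrt d+d/\sqrt n$ for random or adaptively chosen test functions. For block averages in $m$ dimensions it is $\sqrt d+d\min\{1,(d/n)^{1/m}\}$, provided the singular functions satisfy a Bernstein inequality. Under these assumptions, asymptotically exact parameter choice for bounded sources requires $n\gg\zeta^{-2/(2\beta+1)}$ fixed test functions, and block averages suffice. With random test functions the required number is of order $\log(1/\zeta)\log\log(1/\zeta)$.

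**Keywords:** Singular value expansion, Galerkin method, Tikhonov regularization, Regularization parameter estimation, Minimax regret

**AMS classification:** 65F22, 45B05, 62G05

## 1. Introduction

Let $A$ be the operator of the first kind integral equation
$$(Af)(s)=\int_{\Omega_t}H(s,t)f(t)\,dt=g(s),\qquad s\in\Omega_s .$$
The kernel is square integrable, with singular value expansion $H=\sum_k\mu_ku_kv_k$. We suppose that $\mu_1\ge\mu_2\ge\dots>0$ and that the $u_k$ are complete. The data are $b=g+\zeta e$, where $e$ is Gaussian white noise and $\zeta$ is known. The Tikhonov solution and its normalized predictive risk are
$$f_\lambda=\sum_k\frac{\mu_k\langle u_k,b\rangle}{\mu_k^2+\lambda^2}\,v_k,\qquad R(\lambda)=\zeta^{-2}\,\mathbb E\|Af_\lambda-g\|^2 .$$
The minimum $R^*=R(\lambda^*)$ is the effective number of parameters of the problem. We call $R(\hat\lambda)-R^*$ the *regret* of an estimated parameter $\hat\lambda$.

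Renaut, Horst, Wang, Cochran and Hansen [10] proposed estimating $\lambda$ on a coarse Galerkin system of size $n$ and using it at full resolution. Their analysis holds the noise level and the numerical rank fixed. It lets $n\to\infty$, so that the Hilbert–Schmidt discretization error $\Delta^{(n)}$ of [4] vanishes. The purpose of the method, however, is to keep $n$ small. We therefore ask how many Galerkin coefficients are needed to choose the parameter of the *fine* problem, and how the answer depends on the test functions.

With all the data, the unbiased predictive risk estimator (UPRE) is asymptotically exact (Li [7]), with a remainder of order $\sqrt{R^*}$ (Kneip [6]). Work on discretization has mainly concerned the order of the error of the coarse *solution*. Plato and Vainikko [9] take the operator error small relative to $\lambda$, and Mathé and Pereverzev [8] determine order optimal discretizations in Hilbert scales. Closest to our setting, Griebel and Jahn [3] show for the kernel of section 4.2 that spectral cut-off keeps its optimal order when $N$ samples are reduced to about $\sqrt N$ block averages. Parameters have also been extrapolated from subsamples using an assumed rate [13], and estimated on Krylov projections [5, 11], whose test functions depend on all the data. We know of no earlier sharp bound on the regret of a parameter transferred from a Galerkin system.

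Our oracle inequality, Theorem 3.1, needs no assumption on the decay of the spectrum. The sharp results use the following conditions.

**(A)** $\mu_k\asymp k^{-\beta}$ for some $\beta>1/2$.

**(B)** $\Omega_s=(0,1)^m$, and $\|\nabla y\|\lesssim K^{1/m}\|y\|$ for all $K$ and all $y\in\operatorname{span}(u_1,\dots,u_K)$.

Given (A), condition (B) follows by interpolation whenever $A$ maps $L^2$ boundedly into $H^{m\beta}$ and $m\beta\ge1$. Theorem 3.2 gives the minimax regret over the sources with $R^*\le d$, for large $d$ and up to constant factors.

| Test functions | Assumptions | Minimax regret | Of order $\sqrt d$ exactly when |
|---|---|---|---|
| Indicators of $n$ equal cubes | (A), (B) | $\sqrt d+d\min\{1,(d/n)^{1/m}\}$ | $n\gtrsim d^{1+m/2}$ |
| Best fixed choice | (A) | $\sqrt d+d\min\{1,(d/n)^{2\beta}\}$ | $n\gtrsim d^{1+1/(4\beta)}$ |
| Random or adaptive | (A) | $\sqrt d+d/\sqrt n$ | $n\gtrsim d$ |

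In the first two rows, the unmodified coarse UPRE attains the bound once $n\ge Cd$. It can succeed while $\Delta^{(n)}\gg\lambda^*$, and while the error of discretizing $g$ is far larger than the optimal risk.

Section 2 describes the coarse system and the estimator. We compare the coarse and fine risks in section 3.1 and prove lower bounds in section 3.2. Block averages and random test functions are treated in sections 3.3 and 3.4, and the sharp results follow in section 3.5. Implementation and an example are given in section 4, and conclusions in section 5.

### 1.1 Notation

Put $G=AA^*$. The influence operator is $S_\lambda=G(G+\lambda^2)^{-1}$, and $W_\lambda=I-S_\lambda$. Their eigenvalues are $q_k$ and $w_k=1-q_k$. We allow $\lambda=\infty$, and write $y_k=\langle u_k,y\rangle$. Unless $\zeta$ is displayed, we replace $f$ by $f/\zeta$ and take $\zeta=1$. Then
$$R=B+V,\qquad B(\lambda)=\|W_\lambda g\|^2,\qquad V(\lambda)=\operatorname{tr}S_\lambda^2 .$$
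The function $B$ increases with $\lambda$, and $V$ decreases.

The constants $c,C$ and those implied by $\lesssim$ and $\asymp$ depend only on $\beta$, $m$, the constants in (A) and (B), and the confidence level in use. Under (A),
$$V(r^{-\beta})\asymp\operatorname{tr}S_{r^{-\beta}}\asymp r\qquad\text{for } r\gtrsim1. \tag{1}$$

## 2. Background Material

### 2.1 The coarse system

Let $\Psi$ be a test space with orthonormal basis $\psi_1,\dots,\psi_n$. Let $P$ be the orthogonal projection onto $\Psi$, and $Q=I-P$. The coarse system is $PAf\approx Pb$, and its influence operator is
$$S^{(n)}_\lambda=PGP(PGP+\lambda^2)^{-1}.$$
This is determined by the $n\times n$ matrix with entries $\langle A^*\psi_i,A^*\psi_j\rangle$. Only the data space is coarsened here. The square Galerkin matrix is considered in section 4.2.

The coarse risk is $R_n=B_n+V_n$, where $B_n=\|(P-S^{(n)})g\|^2$ and $V_n=\operatorname{tr}(S^{(n)})^2$. By the min–max principle, $V_n$ increases with $\Psi$ and $V_n\le V$.

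### 2.2 Regularization parameter estimation

Up to a term independent of $\lambda$, the UPRE functional is
$$U(\lambda)=2\operatorname{tr}S_\lambda-\langle(2S_\lambda-S_\lambda^2)b,b\rangle .$$
The coarse functional $U_n$ is obtained by replacing $S$ with $S^{(n)}$. The following lemma is a form of the known bounds for ordered smoothers [1, 6].

**Lemma 1.** *For each $\delta\in(0,1)$ there is $K$, depending only on $\delta$, with the following property. For every $\varepsilon\in(0,1]$, with probability at least $1-\delta$, simultaneously for all $\lambda$,*
$$|U-R-Z|\le\varepsilon R+K/\varepsilon,\qquad \big|\|S_\lambda b-g\|^2-R\big|\le\varepsilon R+K/\varepsilon .$$
*Here $Z$ does not depend on $\lambda$. The first bound also holds for $U_n$ and $R_n$.*

*Proof.* With $Z=-\|g\|^2-2\langle g,e\rangle$,
$$U-R-Z=2\sum w_k^2g_ke_k-\sum(1-w_k^2)(e_k^2-1),$$
$$\|Sb-g\|^2-R=-2\sum q_kw_kg_ke_k+\sum q_k^2(e_k^2-1).$$
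All the $w_k$ increase with $\lambda$. Hence, for two values of the parameter, $\sum(w_k-w_k')^2g_k^2\le|B-B'|$ and $\sum(q_k-q_k')^2\le|V-V'|$. Each of the four sums $X$ therefore satisfies $\mathbb EX^2\lesssim v$ and $\mathbb E(X-X')^2\lesssim|v-v'|$, where $v$ is $B$ or $V$.

For Gaussian polynomials of degree at most two, the fourth moment is bounded by a constant times the squared second moment. Kolmogorov's chaining inequality then gives $\mathbb E\sup_{v\le T}X^4\lesssim T^2$. On the set where $2^j\le1+\varepsilon^2v/K<2^{j+1}$, the bound $|X|\le\varepsilon v+K/\varepsilon$ thus fails with probability $O(4^{-j}K^{-2})$. Sum over $j\ge0$. The same argument applies in the eigenbasis of $PGP$. ∎

We mostly use the lemma with $\varepsilon=1/(2\sqrt d)$, where $d\ge1$. On its event, for $x\ge0$,
$$U(\lambda)\le U(\lambda')+x\ \text{ and }\ R(\lambda')\le d\quad\Longrightarrow\quad R(\lambda)\le R(\lambda')+2x+C\sqrt d. \tag{2}$$

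**Definition 2.1 (Minimax regret).** A *rule* returns $\hat\lambda$ from $n$ numbers $\langle\psi_i,b\rangle$. It may use $A$, $\zeta$ and independent randomness. Its test functions are *fixed* if they are deterministic, *random* if they are drawn independently of $b$, and *adaptive* if each may also depend on the preceding numbers. The *minimax regret* of a class of rules at level $d$ is the infimum of all $x$ for which some rule in the class satisfies
$$\mathbb P\{R(\hat\lambda)-R^*\le x\}\ge3/4\quad\text{for every } f \text{ with } R^*\le d .$$

We also use two standard inequalities [14]. Pinsker's inequality bounds total variation by $\sqrt{\mathrm{KL}/2}$. By Fano's inequality, one of $J$ equiprobable laws can be identified with probability at most $(\overline{\mathrm{KL}}+\log2)/\log J$, where $\overline{\mathrm{KL}}$ is their mean divergence from any fixed law.

## 3. Theoretical Results

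### 3.1 The coarse and fine risks

Two quantities measure the quality of a test space:
$$\omega(\lambda)=\|QS_\lambda\|,\qquad\kappa(\lambda)=\|QS_\lambda W_\lambda\| .$$
The first governs our upper bounds and the second our lower bounds. Since $\omega^2=\|QS^2Q\|$, the function $\omega$ is nonincreasing. Since $\lambda\,\partial_\lambda S=-2SW$, the two are related by $\kappa(\lambda)\le\omega(\lambda)\le2\int_\lambda^\infty\kappa(t)\,dt/t$. One always has $\omega(\lambda)\le\|QA\|/(2\lambda)\le\Delta^{(n)}/(2\lambda)$, but this can be very wasteful.

The key fact is that the two risk curves differ by nearly a constant. The discretization error $\|Qg\|$ does not enter the bound.

**Lemma 2.** *Suppose that $\omega_0=\omega(\lambda_0)\le1/2$, and put $\tau_0=\operatorname{tr}S_{\lambda_0}$. For all $\lambda\ge\lambda_0$ we have $B_n\le3B$, $\;0\le V-V_n\le2\omega_0\tau_0$, and*
$$\big|R(\lambda)-R_n(\lambda)-\|QW_{\lambda_0}g\|^2\big|\le6\omega_0\big(B(\lambda)+\tau_0\big). \tag{3}$$

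*Proof.* We have $W^{-1}=I+G/\lambda^2$. On $\Psi$, the operator $P-S^{(n)}$ is the inverse of $PW^{-1}P$. It is therefore a Schur complement of $W$:
$$P-S^{(n)}=PWP-PWQ\,(QWQ)^{-1}QWP, \tag{4}$$
where the inverse is taken on $\Psi^\perp$. Put $X=PSQ(QWQ)^{-1}$. Then $\|X\|\le\omega_0/(1-\omega_0)\le2\omega_0$. Since $PWQ=-PSQ$, identity (4) gives $P-S^{(n)}=(P+XQ)W$, both sides vanishing on $\Psi^\perp$.

Write $\rho_\lambda=W_\lambda g$. Then $B_n=\|P\rho_\lambda+XQ\rho_\lambda\|^2$, so
$$\big|B_n-\|P\rho_\lambda\|^2\big|\le4\omega_0\|P\rho_\lambda\|\|Q\rho_\lambda\|+4\omega_0^2\|Q\rho_\lambda\|^2\le4\omega_0B .$$
In particular $B_n\le3B$. The resolvent identity gives
$$\rho_\lambda-\rho_{\lambda_0}=(1-\lambda_0^2/\lambda^2)\,S_{\lambda_0}\rho_\lambda .$$
Thus $\|Q\rho_\lambda-Q\rho_{\lambda_0}\|\le\omega_0\|\rho_\lambda\|$, and the squared norms of $Q\rho_\lambda$ and $Q\rho_{\lambda_0}$ differ by at most $2\omega_0B$. Together these bounds show that $\big|B-B_n-\|Q\rho_{\lambda_0}\|^2\big|\le6\omega_0B$.

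Identity (4) also shows that $S^{(n)}\ge PSP\ge0$. Hence
$$V-V_n\le\operatorname{tr}S^2-\operatorname{tr}(PSP)^2\le2\sum_k\|QSu_k\|^2\le2\omega_0\sum_kq_k\le2\omega_0\tau_0 .\qquad∎$$

**Theorem 3.1 (Transfer of the parameter).** *For each $\delta\in(0,1)$ there is $K$, depending only on $\delta$, such that the following holds for every kernel, source and test space. Let $d\ge\max(1,R^*)$, and suppose that $\lambda_0$ satisfies $\omega(\lambda_0)\le1/12$ and $V_n(\lambda_0)\ge Kd$. Then, with probability at least $1-\delta$, any minimizer $\hat\lambda$ of $U_n$ satisfies*
$$R(\hat\lambda)-R^*\le K\big(\sqrt d+\omega(\lambda_0)\operatorname{tr}S_{\lambda_0}\big). \tag{5}$$
*The same bound holds for the realized excess loss $\|S_{\hat\lambda}b-g\|^2-\inf_\lambda\|S_\lambda b-g\|^2$. It also holds for the regret with respect to the risk $R_N$ of any larger test space $\Psi_N\supset\Psi$.*

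Neither $d$ nor $\lambda_0$ is used in computing $\hat\lambda$.

*Proof.* Since $V(\lambda^*)\le d<V(\lambda_0)$, we have $\lambda^*>\lambda_0$. Lemma 2 then gives $R_n(\lambda^*)\le3d$. By (2) for the coarse system,
$$R_n(\hat\lambda)\le R_n(\lambda^*)+C\sqrt d\le C'd .$$
If $K>C'$, this forces $\hat\lambda>\lambda_0$. Applying (3) at $\hat\lambda$ and at $\lambda^*$ yields
$$(1-6\omega_0)R(\hat\lambda)\le(1+6\omega_0)R^*+12\omega_0\tau_0+C\sqrt d .$$
As $R^*\le\tau_0$, this proves (5). The statement on the loss follows from the second bound of Lemma 1 with $\varepsilon=1/\sqrt d$.

For $\Psi_N$, the value of $\omega$ is no larger, so (3) applies. The minimizer of $R_N$ exceeds $\lambda_0$, because $V_N(\lambda_0)\ge Kd>R_N(\lambda^*)$. Therefore
$$R_N(\hat\lambda)-\min R_N\le(1+6\omega_0)R(\hat\lambda)-(1-6\omega_0)R^*+12\omega_0\tau_0,$$
which has the required size. ∎

### 3.2 Lower bounds

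We assume (A). In this subsection functions of $\lambda$ are indexed by the resolution $r=\lambda^{-1/\beta}\in[0,\infty)$. For fixed $0<a<a'$, with constants depending on $a$ and $a'$,
$$w_k(aD)^2-w_k(a'D)^2\asymp q_k(D)\,w_k(D)^2 . \tag{6}$$
For an integer $D$, let $\mathcal B=\{k:D<k\le2D\}$. The hard sources are those whose risk has two separated minimizers.

**Lemma 3.** *There are positive constants $t_0,t_1,\theta,\varepsilon_0$ with the following property for large $D$. Let $\gamma$ have finitely many nonzero coefficients, all positive, and let $\|W_D\gamma\|^2\le\varepsilon_0D$. Then there is $t\in[t_0,t_1]$ such that every $g$ with $|g_k|=\gamma_k+t1_{\mathcal B}(k)$ has $R^*\asymp D$, attained both at some $r_-\le\theta D$ and at some $r_+\ge2\theta D$.*

*Proof.* Denote the risk by $R_t$, and by $R_t^0$ when $\gamma=0$. Clearly $R_t\ge R_t^0$. By (1), $V(r)\ge c_1r$ for $r\ge1$.

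Choose $a$ so that $w_k(aD)^2\le1/8$ on $\mathcal B$, and then $t_1$ so that $V(aD)\le t_1^2D/8$. For $t\le t_1$ and $r\le2\theta D$,
$$R_t^0(r)\ge t^2D-C\theta^{2\beta}D+V(r).$$
Since $2\beta>1$, we may fix $\theta$ with $2C\theta^{2\beta}\le c_1\theta\le t_1^2$. Put $t_0^2=c_1\theta$. Then
$$R_{t_1}^0(aD)\le t_1^2D/4,\qquad R^0_{t_1}(r)\ge t_1^2D/2\quad\text{for }r\le2\theta D. \tag{7}$$
Moreover, $R_t^0\ge(t^2+t_0^2/2)D$ on $[\theta D,2\theta D]$, and $R_t^0\ge2t_0^2D$ on $[2\theta D,\infty)$.

For small $\theta'$ we have $R^0_t(\theta'D)\le(t^2+C\theta')D$. Also $\|W_r\gamma\|^2\le\theta'^{-4\beta}\varepsilon_0D$ for $r\ge\theta'D$. Choosing first $\theta'$ and then $\varepsilon_0$ small, we obtain
$$R_t(\theta'D)\le(t^2+t_0^2/4)D\quad\text{for } t\le t_1,\qquad R_{t_1}(aD)\le t_1^2D/3 .$$
So for $t\le t_1$ no minimizer lies in $[\theta D,2\theta D]$. All minimizers lie below this interval when $t=t_0$, and above it when $t=t_1$. The minima over $[0,\theta D]$ and over $[2\theta D,\infty)$ are continuous in $t$, so they agree for some $t$. Their common value is of order $D$. ∎

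**Proposition 1.** *Assume (A), and let $d$ be a large integer. In each of the following cases, every rule has regret at least $cx$, with probability greater than $1/4$, at some source with $cd\le R^*\le d$.*

1. *The rule may use all the data, and $x=\sqrt d$.*
2. *The rule uses only $Pb$, and $x=d\,\|S_dW_dy\|$, where $y\perp\Psi$ is a unit vector with finitely many nonzero coefficients. If $y\in\operatorname{span}(u_d,\dots,u_K)$, the source satisfies $\|f\|^2\lesssim\zeta^2dK^{2\beta}$.*
3. *The rule uses $n$ adaptive test functions, and $x=d/\sqrt n$.*

Finite combinations of the $u_k$ are dense in $\Psi^\perp$, which has finite codimension. So in case 2 we may take $x=d\,\kappa(d^{-\beta})$.

*Proof.* Take $D=\lfloor c'd\rfloor$, with $c'\le1/2$ so small that the sources below have $R^*\le d$. For $g$ as in Lemma 3, put $M=W_{r_-}^2-W_{r_+}^2$. By (6), its eigenvalues satisfy $M_k\gtrsim q_k(D)w_k(D)^2$.

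Bound $R^*(g+v)$ by the risk at $r_+$, and $R^*(g-v)$ by the risk at $r_-$. The parallelogram law gives, for all $v$ and $r$,
$$\sum_\pm\big[R(r;g\pm v)-R^*(g\pm v)\big]\ge2\big[R(r;g)-R^*(g)\big]+2\langle Mg,v\rangle-2\big(\|W_{r_-}v\|^2-\|W_rv\|^2\big). \tag{8}$$

*Case 1.* Take $\gamma=0$, $g_k=t1_{\mathcal B}(k)$ and $v=g/(4\|g\|)$. The right side of (8) is at least $c\sqrt D$ for every $r$. The data laws for $g\pm v$ have divergence $1/8$, hence total variation at most $1/4$. Under one of them the regret is at least $c\sqrt D/2$ with probability at least $3/8$.

*Case 2.* Put $\kappa_y=\|S_DW_Dy\|\asymp\|S_dW_dy\|$. Apply Lemma 3 with
$$\gamma_k=\tfrac12\sqrt{\varepsilon_0D}\,\big(q_k(D)|y_k|/\kappa_y+1_{\{k=k_1\}}\big),\qquad k_1=\lceil\theta_1D\rceil,$$
and give $g_k$ the sign of $y_k$. Then
$$\langle Mg,y\rangle\gtrsim\sqrt D\,\sum_kq_k(D)^2w_k(D)^2y_k^2/\kappa_y=\kappa_y\sqrt D .$$

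The coefficient at $k_1$ keeps $r_-$ from being small. Choose constants $a<a'$ with $w_k(ak)^2\ge3/4$ and $w_k(a'k)^2\le1/4$ for all $k$. For $r\le ak_1$,
$$R(r)-R(a'k_1)\ge\varepsilon_0D/8-V(a'k_1),$$
which is positive if $\theta_1$ is a small constant. Hence $r_-\gtrsim D$.

Let $v=\eta\sqrt D\,y$. Choose $C_1$ so that $R(r;g)-R^*(g)\ge D$ for $r\ge C_1D$. For such $r$, the right side of (8) is at least $2(1-\eta^2)D$. For $r\le C_1D$, relation (6) gives
$$\|W_{r_-}v\|^2-\|W_rv\|^2\lesssim\eta^2D\sum_kq_k(D)w_k(D)^2y_k^2\le\eta^2\kappa_yD .$$
For a small constant $\eta$, the right side of (8) is thus at least $c\kappa_yD$ for every $r$. Also $R^*(g\pm v)\asymp D$, because $\sqrt{R^*}$ is 1-Lipschitz in $g$.

Since $Pv=0$, the rule has the same law for both sources. One of them therefore has regret at least $c\kappa_yD/2$ with probability at least $1/2$. If $y\in\operatorname{span}(u_d,\dots,u_K)$, then $\|S_Dy\|\lesssim\kappa_y$. So $g\pm v$ lies in $\operatorname{span}(u_1,\dots,u_K)$ and has squared norm $O(d)$, which gives the bound on $\|f\|$.

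*Case 3.* By case 1 we may assume that $n/D$ is small. Take $\gamma=0$, with $t$ from Lemma 3, and let $\varepsilon=c''/\sqrt n$ for a small constant $c''$. Consider two priors under which the $g_k$, $k\in\mathcal B$, are independent $\mathcal N(0,t^2(1\pm\varepsilon))$, and the other coefficients vanish. The mean risk functions are
$$\bar R_\pm=R_t^0\pm\varepsilon t^2\sum_{k\in\mathcal B}w_k^2 .$$
Evaluating them at $r_\pm$ shows that, for every $r$,
$$\sum_\pm\big[\bar R_\pm(r)-\min\bar R_\pm\big]\ge\varepsilon t^2\sum_{k\in\mathcal B}M_k\gtrsim\varepsilon D .$$
The weights $w_k^2$ are monotone in $k$. Summation by parts and Kolmogorov's maximal inequality give
$$\mathbb P\big\{\sup_r|R(r)-\bar R_\pm(r)|>z\sqrt D\big\}\lesssim z^{-2}. \tag{9}$$

Now reveal to the rule all the data outside $\mathcal B$, whose law is the same under both priors. We may then take its test functions to be orthonormal in $\operatorname{span}(u_k:k\in\mathcal B)$. By rotation invariance, the $n$ answers are independent $\mathcal N(0,1+t^2(1\pm\varepsilon))$ variables. The divergence is $O(n\varepsilon^2)\le1/8$.

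Under one prior, therefore, the regret for $\bar R_\pm$ is at least $c\varepsilon D$ with probability at least $3/8$. Choose $z$ so that the probability in (9) is at most $1/16$. With probability at least $5/16$ we have $R^*\asymp D$ and regret at least $c\varepsilon D-2z\sqrt D\gtrsim D/\sqrt n$. Some individual source inherits this bound. ∎

### 3.3 Block averages

**Lemma 4.** *Assume (A) and (B), and let $\Psi$ be spanned by the indicators of $n=h^{-m}$ cubes of side $h$ that partition $\Omega_s$. For integers $d\ge1$,*
$$\kappa(d^{-\beta})\asymp\omega(d^{-\beta})\asymp\min\{1,(d/n)^{1/m}\}.$$

*Proof.* Poincaré's inequality gives $\|Qy\|\lesssim h\|\nabla y\|$. Splitting the spectrum into dyadic blocks and using (B),
$$\omega(d^{-\beta})\lesssim h\sum_{j\ge0}2^{j/m}\min\{1,(d/2^j)^{2\beta}\}\lesssim hd^{1/m}.$$
Also $\kappa\le\omega\le1$.

The operator $SW$ is bounded below on $\operatorname{span}(u_d,\dots,u_{2d})$. For the lower bound it therefore suffices to find a unit vector $y$ in this span with $\|Qy\|\gtrsim\min\{1,hd^{1/m}\}$. If $n\le d$, take $y\perp\Psi$.

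Suppose $n>d$. The graph Laplacian of the grid of cubes has eigenvalues $4\sum_{i\le m}\sin^2(\pi j_ih/2)$, with $0\le j_i<1/h$. The $(d+1)$th smallest is at least $ch^2d^{2/m}$. Choose $y$ orthogonal to the first $d$ eigenvectors, regarded as step functions. If $[Py]_F$ is the jump of $Py$ across an interior face $F$, then
$$h^2d^{2/m}\|Py\|^2\lesssim h^m\sum_F[Py]_F^2 .$$
Since $y\in H^1$, the jumps of $Py$ and $Qy$ are opposite. A function $z$ of mean zero on a cube $I$ satisfies the trace inequality $\|z\|_{\partial I}^2\lesssim\|z\|_I\|\nabla z\|_I$. Hence
$$h^{m-1}\sum_F[Py]_F^2\lesssim\|Qy\|\,\|\nabla y\|\lesssim d^{1/m}\|Qy\| .$$
It follows that $\|Qy\|\gtrsim hd^{1/m}\|Py\|^2$. Since $\|Py\|^2+\|Qy\|^2=1$, the proof is complete. ∎

### 3.4 Random test functions

We estimate the increments of $U$ with Gaussian probes. Such probes are used for traces in [2] and for residual norms in [12]. Here one set of probes must serve all $\lambda$, which a power series makes possible.

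Given $d\ge R^*$, define $\lambda_0$ by $V(\lambda_0)=d$. Then $\lambda^*\ge\lambda_0$ and $B(\lambda_0)\le d$. Put
$$\lambda_j^2=2^j\lambda_0^2,\qquad S_j=S_{\lambda_j},\qquad W_j=I-S_j,\qquad d_j=\operatorname{tr}S_j .$$
For $\lambda\in[\lambda_j,\lambda_{j+1}]$ we have $W_\lambda=W_j(I-sS_j)^{-1}$, where $s=1-\lambda_j^2/\lambda^2\le1/2$. Therefore
$$U(\lambda)-U(\lambda_j)=2(\operatorname{tr}S_\lambda-d_j)+\sum_{l\ge1}(l+1)s^lE_{jl},\qquad E_{jl}=\|S_j^{l/2}W_jb\|^2 . \tag{10}$$

**Algorithm 1** (Parameter estimation with random test functions)

**Require:** $d$, an integer $J\ge1$, and numbers $\nu_0,\dots,\nu_{J-1}\ge1$.

1. For $j<J$ and $l\ge1$, draw $\lfloor\nu_j/l^2\rfloor$ test functions $\psi=S_j^{l/2}W_j\xi$, using independent white noises $\xi$.
2. Let $\hat E_{jl}$ be the mean of the corresponding values $\langle\psi,b\rangle^2$, or zero if there are none.
3. Define $\hat U$ on $[\lambda_0,\lambda_J]$ by $\hat U(\lambda_0)=0$ and (10), with $\hat E$ in place of $E$.
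4. Let $j^*$ be the first $j$ with $\hat E_{j1}>4d_j$, or $J-1$ if there is none.
5. Return a minimizer $\hat\lambda$ of $\hat U$ on $[\lambda_0,\lambda_{j^*+1}]$.

The algorithm uses at most $2\sum_j\nu_j$ test functions.

**Lemma 5.** *Assume (A), $R^*\le d$ and $d_J\ge1$. There are random variables $\varepsilon_j\ge0$, with $(\mathbb E\varepsilon_j^p)^{1/p}\lesssim\sqrt{p/\nu_j}$ for $1\le p\le\nu_j$, such that the following holds outside an event of probability $O(1/d)$. If all $\varepsilon_j\le1/2$, then some $\lambda^\circ$ satisfies*
$$U(\lambda^\circ)\le U(\lambda^*)+2d_J,\qquad U(\hat\lambda)\le U(\lambda^\circ)+\Gamma(\hat\lambda)+\Gamma(\lambda^\circ),$$
*where $\Gamma(\lambda)=C\sum_{j<J:\ d_j\le CV(\lambda)}\varepsilon_jd_j$.*

*Proof.* By (1), $d_j\asymp2^{-j/(2\beta)}d$. Put
$$\varepsilon_j=\sum_{l\ge1}(l+1)2^{-l}\,|\hat E_{jl}/E_{jl}-1| .$$
Given $b$, a ratio $\hat E_{jl}/E_{jl}$ based on $k\ge1$ probes is distributed as $\chi_k^2/k$. Its distance from 1 has $L^p$ norm $O(\sqrt{p/k}+p/k)$, which is $O(l^2\sqrt{p/\nu_j})$. The last bound also holds when there are no probes, since then $l^2>\nu_j$. This proves the moment estimate.

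By Chebyshev's inequality, $E_{01}\le2B(\lambda_0)+2\|S_0^{1/2}e\|^2\lesssim d$ outside an event of probability $O(1/d)$. Suppose that all $\varepsilon_j\le1/2$. Then $E_{j1}\le8d_j$ for $j<j^*$. Since $E_{j+1,1}\le4E_{j1}$ and $E_{jl}\le E_{j1}$, we obtain $E_{jl}\lesssim d_j$ for all $j\le j^*$.

The increments of $\hat U-U$ within $[\lambda_j,\lambda_{j+1}]$ are therefore $O(\varepsilon_jd_j)$. Summing, the increment between $\lambda$ and $\lambda_{j^*+1}$ is at most $\Gamma(\lambda)$ in absolute value. This gives the second inequality for every $\lambda^\circ$ in the search interval.

If $\lambda^*$ lies in that interval, take $\lambda^\circ=\lambda^*$. Otherwise $\lambda^*>\lambda_{j^*+1}$, and we use the fact that $U-2\operatorname{tr}S$ increases with $\lambda$. If the threshold in step 4 was crossed, then $E_{j^*1}>2d_{j^*}$, and
$$U(\lambda^*)-U(\lambda_{j^*})\ge E_{j^*1}-2d_{j^*}>0 .$$
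Take $\lambda^\circ=\lambda_{j^*}$. If it was not crossed, take $\lambda^\circ=\lambda_J$. ∎

### 3.5 The size of the coarse problem

**Theorem 3.2 (Minimax regret).** *Assume (A), and let $d$ be sufficiently large. Uniformly in $n$, the minimax regret at level $d$ has the following order.*

1. *For the indicators of $n$ equal cubes, under (B): $\ \sqrt d+d\min\{1,(d/n)^{1/m}\}$.*
2. *For the best $n$ fixed test functions: $\ \sqrt d+d\min\{1,(d/n)^{2\beta}\}$.*
3. *For $n$ random test functions, and also for $n$ adaptive ones: $\ \sqrt d+d/\sqrt n$.*

*If $n\ge Cd$, the minimizer of $U_n$ attains the first rate, and attains the second with $\psi_i=u_i$. This holds at any fixed confidence level, with constants depending on that level.*

*Proof.* We may take $d$ to be an integer. The lower bounds in parts 1 and 3 follow from Proposition 1 and Lemma 4. In part 2, any $\Psi$ of dimension $n$ is orthogonal to some unit vector $y\in\operatorname{span}(u_d,\dots,u_{d+n})$. At $\lambda=d^{-\beta}$,
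$$\|SWy\|\gtrsim\big(d/(d+n)\big)^{2\beta}, \tag{11}$$
and Proposition 1 applies again.

For the upper bounds, take $\lambda_0=(K'd)^{-\beta}$, with a constant integer $K'$ so large that $V(\lambda_0)\ge2Kd$. The constant rule $\hat\lambda=\lambda_0$ has regret at most $V(\lambda_0)\lesssim d$. This settles parts 1 and 2 for $n\lesssim d$, and part 3 for bounded $n$.

For cubes, $\omega(\lambda_0)\lesssim(d/n)^{1/m}$. For $\psi_i=u_i$, we have $\omega(\lambda_0)=q_{n+1}\lesssim(d/n)^{2\beta}$. If $n\ge Cd$, these values are small, and Lemma 2 with (1) gives $V_n(\lambda_0)\ge V(\lambda_0)/2$. Theorem 3.1 now proves parts 1 and 2.

For part 3 we may assume that $n$ is large and $n\le d$. Run Algorithm 1 with the first $J$ such that $d_J\le d/\sqrt n$, and with $\nu_j=cnd_j/d$. For small $c$ it uses at most $n$ test functions. By Lemma 5,
$$\sum_j\mathbb E\varepsilon_j\lesssim n^{-1/4},\qquad\sum_jd_j\,\mathbb E\varepsilon_j\lesssim d/\sqrt n .$$
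With probability at least $7/8$, therefore, $U(\hat\lambda)\le U(\lambda^*)+Cd/\sqrt n$. Apply (2). ∎

The rule in part 3 uses the bound $d$. We next let $\zeta\to0$ and assume only a bound on the source. Call a family of rules *asymptotically exact* if $R(\hat\lambda)/R^*\to1$ in probability along all sequences $\zeta\to0$ and $\|f\|\le1$ for which $R^*\to\infty$. The last condition holds for every fixed source with $Af\ne0$.

**Theorem 3.3 (Smallest coarse problem).** *Assume (A), and put $D_\zeta=\zeta^{-2/(2\beta+1)}$ and $L_\zeta=\log(1/\zeta)$.*

1. *An asymptotically exact rule with $n$ fixed test functions exists if and only if $n/D_\zeta\to\infty$. Under (B), the coarse UPRE on $n$ equal cubes is then asymptotically exact.*
2. *An asymptotically exact rule with $n$ random test functions exists if $n\ge CL_\zeta\log L_\zeta$. None exists if $n\le cL_\zeta\log L_\zeta$.*

*Proof.* If $\|f\|\le1$, then $B(\lambda)\le\lambda^2/\zeta^2$. Hence $R^*\le R(D_\zeta^{-\beta})\lesssim D_\zeta$.

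*Part 1.* Sufficiency follows from the last statement of Theorem 3.2 with $d=R^*$. Suppose that $n\le K_0D_\zeta$ along a sequence. Apply case 2 of Proposition 1 with $d=\lceil\eta D_\zeta\rceil$ and the vector $y$ of (11). The resulting sources have $\|f\|^2\lesssim\eta(1+K_0)^{2\beta}$, so they lie in the unit ball when $\eta$ is small. They have $R^*\asymp d\to\infty$, and their regret exceeds a fixed multiple of $R^*$ with probability greater than $1/4$.

*Part 2, sufficiency.* Run Algorithm 1 with $d=CD_\zeta$, with the first $J$ such that $d_J\le2$, and with all $\nu_j=K\log J$. Then $J\asymp L_\zeta$.

Fix a small constant $\eta$. If $K$ is large, the moment bound with $p=\log J$ gives $\mathbb P\{\varepsilon_j>\eta\}\le J^{-2}$. With probability tending to one, therefore, all $\varepsilon_j\le\eta$, and hence $\Gamma\le R/4$ everywhere.

Lemma 5 and (2) first give $R(\lambda^\circ)\le R^*+O_{\mathbb P}(\sqrt{R^*})$, and then
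$$R(\hat\lambda)\le R(\lambda^\circ)+2\Gamma(\hat\lambda)+2\Gamma(\lambda^\circ)+O_{\mathbb P}(\sqrt{R^*}).$$
Since $\Gamma\le R/4$, it follows that $R(\hat\lambda)\le4R^*$ with probability tending to one. Both $\Gamma$ terms are then at most $C\sum_{d_j\le C'R^*}\varepsilon_jd_j$. This has expectation $O(R^*/\sqrt{\log J})=o(R^*)$, so the rule is asymptotically exact.

*Part 2, necessity.* Let $\Lambda$ be a large integer, and let $D_1,\dots,D_J$ be the powers of $\Lambda$ in $[D_\zeta^{1/2},D_\zeta^{2/3}]$. Again $J\asymp L_\zeta$. Under prior $j$, let the coefficients of $g/\zeta$ with $D_j<k\le2D_j$ be independent $\mathcal N(0,t_1^2)$, with $t_1$ from Lemma 3, and let the others vanish.

By (1), (7) and the maximal inequality used in (9), the following hold with probability tending to one, uniformly in $j$:

- $\|f\|\le1$ and $R^*\asymp D_j$;
- every resolution $r$ with $R(r)\le\frac32R^*$ lies in $[2\theta D_j,CD_j]$.

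These intervals are disjoint when $\Lambda$ is large. An asymptotically exact rule thus identifies $j$ with probability tending to one.

Condition on the test space, and let $\Pi_j$ project onto the $j$th band. Under prior $j$, the vector $Pb/\zeta$ has law $\mathcal N(0,I+t_1^2P\Pi_jP)$ on $\Psi$. Its divergence from $\mathcal N(0,I)$ is at most $\frac12t_1^2\operatorname{tr}(P\Pi_j)$. Since $\sum_j\operatorname{tr}(P\Pi_j)\le n$, the mean divergence is $O(n/J)$. Fano's inequality forces $n\gtrsim J\log J$. ∎

## 4. Practical Implementation

### 4.1 The downsampled system

Theorem 3.1 and its proof apply unchanged when $A$ is a matrix. For $N$ equally spaced samples on $(0,1)$ with unit noise variance, the noise level is $\zeta^2=1/N$. The coefficients for the indicator basis are the $n$ block means divided by $\sqrt n$. One forms these, diagonalizes the $n\times n$ matrix of section 2.1, minimizes $U_n$, and uses the result on the fine grid without rescaling.

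The implementation in [10] approximates each coefficient by a single sample. This multiplies its variance by $N/n$ and leads to a rescaling of $\lambda$. Our results for blocks concern the exact coefficients.

The test functions of Algorithm 1 do not depend on $b$, so they can be computed once for a given kernel and noise level. With the choices in Theorem 3.3, each new right hand side then enters through $O(\log N\log\log N)$ inner products, and no system has to be solved to choose its parameter.

### 4.2 Problem `deriv2` and the square Galerkin matrix

The test problem `deriv2` of [10] has $H(s,t)=st-\min(s,t)$ on $(0,1)^2$. Here $\mu_k=(\pi k)^{-2}$ and $u_k=-v_k=\sqrt2\sin(k\pi\,\cdot)$, so (A) and (B) hold with $\beta=2$ and $m=1$. For this kernel the source space can be coarsened as well.

**Proposition 2.** *For* `deriv2` *with $n$ equal cells, the statements about the coarse UPRE on cubes in Theorems 3.2 and 3.3 remain true when $PA$ is replaced by the square Galerkin operator $PAP$.*

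*Proof.* The cell averages of $u_k$ are its midpoint values multiplied by $\operatorname{sinc}(k\pi/2n)$, where $\operatorname{sinc}x=\sin x/x$. For $1\le j\le n$, let $\phi_j$ be the normalized step function whose values are proportional to those of $\sin(j\pi s)$ at the midpoints. Then $\langle\phi_j,u_k\rangle=0$ unless $k\equiv\pm j\pmod{2n}$, and $\langle\phi_j,u_j\rangle^2\ge\operatorname{sinc}^2(j\pi/2n)$.

Thus the $\phi_j$ are left singular vectors of both $PA$ and $PAP$. The squared singular values are, respectively,
$$\sum_k\mu_k^2\langle\phi_j,u_k\rangle^2\qquad\text{and}\qquad\Big(\sum_k\mu_k\langle\phi_j,u_k\rangle^2\Big)^2 .$$
Both lie between $\mu_j^2\operatorname{sinc}^4(j\pi/2n)$ and $\mu_j^2$.

The corresponding filter factors $q$ and $\tilde q$ therefore satisfy $|\tilde q-q|\lesssim(j/n)^2q(1-q)$. For $\lambda\ge\lambda_0=(K'd)^{-2}$ we have $j^2q\lesssim d^2$. Hence $B_n$ changes by $O((d/n)^2B_n)$, and $V_n$ by $O((d/n)^2\tau_0)$. For $n\ge Cd$, the conclusions of Lemma 2 thus hold for the square system with $\omega_0$ replaced by a constant multiple of $d/n$. Lemma 1 holds for any mean vector, so the proof of Theorem 3.1 applies. ∎

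For this kernel and $\zeta^2=1/N$, the coarse UPRE is asymptotically exact on the unit ball if and only if $n/N^{1/5}\to\infty$. No other fixed test space or rule lowers this threshold.

An individual source may need far fewer cells. For $f(t)=\sin\pi t$ we have $R^*\asymp N^{1/9}$ and $\lambda^*\asymp N^{-2/9}$, so $n\gg N^{1/9}$ suffices. By comparison, $\Delta^{(n)}\gtrsim1/n$, so the condition $\Delta^{(n)}\ll\lambda^*$ would require $n\gg N^{2/9}$. The discretization error $\zeta^{-2}\|Qg\|^2\asymp N/n^2$ dominates $R^*$ until $n\asymp N^{4/9}$. The parameter can therefore be found on a grid much too coarse to represent the fitted data.

## 5. Conclusions and Future Work

The coarse residual operator is a Schur complement of the fine one. Consequently the coarse and fine predictive risks differ by nearly a constant as soon as the test space captures the influence operator. Under (A) and (B), estimating the parameter on block averages is minimax optimal in order among all rules that use those averages, once $n\ge Cd$. Every fixed test space needs many more than $d$ functions to make the regret negligible relative to $d$. Random test functions remove this restriction, and reduce the coarse problem for bounded sources from polynomial to nearly logarithmic size.

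The results concern predictive risk with a known noise level. The corresponding rates for the error in $f$ and for generalized cross validation are not determined here. Theorem 3.1 applies to severely ill-posed kernels, but our lower bounds require algebraic decay. We have justified coarsening the source space only for `deriv2`, and a sharp condition for general trial spaces remains to be found.
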